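\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\I}{\mathcal I}
\renewcommand{\d}{\,\mathrm d}

\title{Complexity of Global Optimal Control\\ of Nonlocal Balance Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding a globally optimal control for a nonlocal balance law in $\R^n$, $n\ge2$, with $m$ inputs that depend on time only. Suppose that the data and their flat derivatives have $s\ge1$ Lipschitz spatial derivatives, and that the dynamics is $\theta$-H\"older in time and control. We show that an $\e$-optimal control can be computed in time $\exp(C\e^{-\gamma}\log^6(1/\e))$, where $\gamma=n/(n+2s+1)$. If $\theta n\le m(s+1)$ and the Exponential Time Hypothesis holds, then $\gamma$ cannot be lowered, even for linear equations with the total mass as the cost.
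\end{abstract}

\section{Introduction}

We ask how much computation it takes to solve the following problem, posed by Pogodaev and Staritsyn \cite{PS} on the space $\mathcal X$ of compactly supported nonnegative measures in $\R^n$:
\[
(P)\qquad \I[u]\doteq\ell(\mu_1)\to\inf,\qquad u\in\mathcal U\doteq L^\infty([0,1];U),
\]
subject to
\begin{equation}\label{law}
\partial_t\mu_t+\nabla_x\cdot\big[F_t(u_t,\mu_t)\,\mu_t\big]=G_t(u_t,\mu_t)\,\mu_t,\qquad \mu_0=\vartheta .
\end{equation}
Our setting is as follows:
\begin{itemize}
\item A single signal $u$ acts on the whole population, so $(P)$ is an ensemble control problem. We take $U=[0,1]^m$. The dependence on $u$ need not be affine or convex.
\item The velocity $F_t(u,\mu,x)\in\R^n$ and the growth rate $G_t(u,\mu,x)\in\R$ may depend on the entire measure $\mu$.
\item We normalize $\vartheta$ to be a probability measure on the cube $Q=[0,1]^n$.
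\item An \emph{$\e$-solution} is a step control $u$ with rational values and switching times such that $\I[u]\le\inf_{\mathcal U}\I+\e$.
\end{itemize}

\subsection{Motivation}

Pontryagin's maximum principle for $(P)$ is proved in \cite{PS}, where the design of optimization algorithms is proposed as a next step. For $G\equiv0$, descent methods based on that principle are available \cite{CPS}. They look for extremals, which need not be optimal. Error bounds for the time discretization of related problems \cite{BCLR,Gr} leave a nonconvex discrete problem to be solved.

In a state space of fixed finite dimension, dynamic programming finds global optima at a cost polynomial in $1/\e$; see \cite{CT} for sharp bounds in a stochastic setting. In infinite dimensions there are pruned search trees \cite{AFS} and complete search methods, with running time bounds under regularity conditions on the cost and the feasible set \cite{HC}. We know of no matching upper and lower bounds for ensemble control of measures, with or without a source.

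Two simple strategies give a point of comparison. The order $1/2$ estimate for nonconvex systems \cite{Gr} suggests enumerating controls with $\e^{-2}$ steps, which takes at least $\exp(c\e^{-2})$ operations. Alternatively, one may tabulate the Bellman function on an $\e$-net of a $C^{s,1}$ ball containing the characteristic flows. Such a net has at least $\exp(c\e^{-n/(s+1)})$ points \cite{KT}, and this exponent is unbounded in $n$.

\subsection{Example: Opinion Dynamics}

Consider the model of opinions with varying influence \cite{Du,PS}, with added control terms:
\[
F=\int\psi(x'-x)\d\mu(x')+b(u,x),\qquad G=\int S(x,x')\d\mu(x')+c(u,x).
\]
Let $S$ be skew-symmetric, and let $\psi,S,b,c$ be bounded with bounded derivatives up to order $s+1$. The total mass stays bounded, so we may cut $G$ off smoothly at large masses. The regularity assumptions below then hold with $\theta=1$. For $s=1$, our method has the exponent $n/(n+3)$, whereas the two strategies above have $2$ and $n/2$.

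\subsection{Goals. Main Ideas. Contribution and Novelty}

Our goal is to identify the exponent that governs the complexity of $(P)$. Put
\[
\gamma\doteq\frac{n}{n+2s+1},
\]
where $s$ is the spatial smoothness in Assumption~\ref{A1} below. We prove two results.
\begin{itemize}
\item For $n\ge2$, an $\e$-solution can be found in time $\exp(C\e^{-\gamma}\log^6(1/\e))$ (Theorem~\ref{upper}). Note that $\gamma<1$ in every dimension, and that $\gamma\to0$ as $s\to\infty$.
\item Let the H\"older exponent $\theta$ of the dynamics in $(t,u)$ satisfy $\theta n\le m(s+1)$. Under the Exponential Time Hypothesis, no algorithm achieves a smaller exponent (Theorem~\ref{lower}).
\end{itemize}

The method uses the Hamiltonian system of \cite{PS} to compare \emph{arbitrary} controls, extremal or not. Suppose that two pieces of control move the state alike up to $\delta_1$, and the co-state alike up to $\delta_2$, per unit time. Then one of them may be discarded at a loss of order $\delta_1\delta_2$ per unit time. We apply this rule on a binary tree of time intervals. A discrepancy argument shows that few pieces can be told apart at these resolutions. For the lower bound, we encode a graph in the interaction between transport and growth.

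Several ideas are borrowed. Resolving both points and supporting covectors to gain quadratic accuracy goes back to the approximation of convex bodies \cite{Dud}, and it underlies error bounds for max-plus methods \cite{GMQ}. Merging and reducing along a tree is standard for coresets \cite{AHV}. Repeated halving comes from discrepancy theory \cite{Mat}, and the resulting rates resemble those for the entropy of convex hulls \cite{CKP}. Hardness of continuous control problems was derived from discrete hardness in \cite{PT}. To our knowledge, the exchange rule, the nets for the nonlinear Hamiltonian system, and the exponent $\gamma$ are new, also when $G\equiv0$.

\subsection{Notations and Conventions}

The Kantorovich--Rubinstein norm $\|\mu\|_K$ is the supremum of $\int\varphi\d\mu$ over all $1$-Lipschitz $\varphi$ with $|\varphi|\le1$. Let $B_R$ be the closed ball of radius $R$ about the origin. By $\mathcal X_R$ we denote the set of $\mu\in\mathcal X$ supported in $B_R$ with mass at most $R$, metrized by $\|\cdot\|_K$.

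We write $\ell'$, $F'$, $G'$ for flat derivatives in $\mu$, and $x'$ for their additional argument. Thus
\[
\ell(\nu)-\ell(\mu)=\int_0^1\!\!\int\ell'\big(\mu+r(\nu-\mu),x'\big)\d(\nu-\mu)(x')\d r .
\]
For functions on $Q$, $\|\cdot\|_r$ is the $C^r$ norm. The norm $\|\cdot\|_{r,1}$ also includes the Lipschitz constants of the derivatives of order $r$.

The constants in $C$ and $O(\cdot)$ depend only on the parameters of Assumption~\ref{A1}. If a hypothesis contains such a constant, the conclusion may depend on it.

\section{Reduction to a Finite Search}

\subsection{Assumptions}

Fix integers $n,m,s\ge1$, a number $\theta\in(0,1]$, and numbers $L_R\ge1$ for $R\ge0$.

\begin{assumption}\label{A1}~
\begin{itemize}
\item $|F|\le L_0(1+\mu(\R^n))$ and $|G|\le L_0$.
\item The functions $F,G$ have $s$ derivatives in $x$. The flat derivatives $F',G',\ell'$ exist and have $s$ derivatives in $x'$. For each $(t,u)$ and $R$, these five functions and all the indicated derivatives are bounded by $L_R$ and $L_R$-Lipschitz in $(\mu,x,x')\in\mathcal X_R\times B_R\times B_R$.
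\item For $(\mu,x)\in\mathcal X_R\times B_R$, the functions $F,G$ are $\theta$-H\"older in $(t,u)$ with constant $L_R$.
\end{itemize}
\end{assumption}

For $s=1$, this is essentially the setting of \cite{PS}, with continuity in $(t,u)$ made quantitative.

\begin{assumption}\label{A2}
An algorithm is a deterministic Turing machine with an oracle for the data. The oracle evaluates $F,G,\ell$, their flat derivatives, and the first spatial derivatives listed above. It accepts rational arguments and finitely supported rational measures, and returns a number of digits requested in unary. For $h=2^{-k}$, it also supplies a finitely supported rational probability measure $\vartheta_h$ on $Q$, of description length polynomial in $1/h$, with $\|\vartheta-\vartheta_h\|_K\le h$.
\end{assumption}

\subsection{State Equation}

We use the characteristic form of \eqref{law} from \cite{PS}. A \emph{state} is a map $Z=(X,Y)\colon Q\to\R^n\times[0,\infty)$, which gives the position and the weight of the agent with label $\xi\in Q$. Let $\mu[Z]\doteq X_\sharp(Y\vartheta)$ be the barycentric projection of its law, and set
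\[
f_t(v,Z)\doteq\big(F_t(v,\mu[Z],X),\;Y\,G_t(v,\mu[Z],X)\big),\qquad \widehat\ell(Z)\doteq\ell(\mu[Z]).
\]
Then $\mu_t=\mu[Z(t)]$, where $\dot Z=f_t(u_t,Z)$ and $Z(0)=Z^\circ\doteq(\mathrm{id},1)$. The maps $Z(t)$ are bounded and Lipschitz on $Q$, uniformly in $t$ and $u$. For bounded states,
\begin{equation}\label{KR}
\|\mu[Z]-\mu[\bar Z]\|_K\le C\int|Z-\bar Z|\d\vartheta .
\end{equation}

Let $N$ be a large power of two, $h=1/N$, and $U_h=U\cap h\mathbb Z^m$. A \emph{word} $v=(v_0,\dots,v_{N-1})\in U_h^N$ is identified with a step control. Define $\I_h[v]\doteq\widehat\ell(Z_N)$, where $Z_0=Z^\circ$ and $Z_{k+1}=Z_k+hf_{kh}(v_k,Z_k)$, with $\vartheta$ replaced by $\vartheta_h$ throughout.

\begin{lemma}\label{euler}
For every word, $|\I[v]-\I_h[v]|\le Ch^\theta$. Moreover, $\min\I_h\le\inf\I+Ch^{\theta/2}$.
\end{lemma}

\begin{proof}
If $Z$ is bounded and Lipschitz, replacing $\vartheta$ by $\vartheta_h$ changes $\mu[Z]$ by $O(h)$. By \eqref{KR} and Gronwall's lemma in the uniform norm, it changes every cost by $O(h)$. So we may assume that $\vartheta=\vartheta_h$.

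On bounded states, $f$ and $\widehat\ell$ are Lipschitz for the norm of $L^2_\vartheta$. Let $Z(\cdot)$ correspond to $u\in\mathcal U$, and let $Z_k$ be the Euler iterates for some $v\in U^N$. Gronwall's lemma gives
\begin{gather*}
\|Z(1)-Z_N\|_{L^2_\vartheta}\le Ch^\theta+C\max_j\Big\|\sum_{k<j}d_k\Big\|_{L^2_\vartheta},\\
d_k\doteq\int_{kh}^{(k+1)h}\big[f_{kh}(u_t,Z(kh))-f_{kh}(v_k,Z(kh))\big]\d t .
\end{gather*}
Taking $u=v$ proves the first claim. For the second, let $v_k=u_{t_k}$, where the times $t_k$ are independent and uniformly distributed in $[kh,(k+1)h]$. The $d_k$ are then independent, centered, and of size $O(h)$. By Doob's inequality, the maximum is $O(h^{1/2})$ for some outcome. Rounding the $v_k$ to $U_h$ adds $O(h^\theta)$.
\end{proof}

For the rest of this section, $\vartheta=\vartheta_h$. We write $\|Z\|$ for the maximum of $|Z|$ over the atoms of $\vartheta$, and $\langle P,Z\rangle=\int P\cdot Z\d\vartheta$. The algorithm stores functions only at the atoms. Their values on the rest of $Q$ are used in the analysis.

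\subsection{Hamiltonian System}

A \emph{co-state} is a map $P=(p,q)\colon Q\to\R^n\times\R$. The definition of the flat derivative gives the following gradients with respect to $\langle\cdot,\cdot\rangle$ (cf.\ \cite{PS}). First,
\[
\nabla\widehat\ell(Z)=\big(Y\,\nabla_{x'}\ell'(\mu[Z],X),\;\ell'(\mu[Z],X)\big).
\]
Second, the gradient in $Z$ of the Hamiltonian $\langle P,f_t(v,Z)\rangle$ is
\[
g_t(v,Z,P)=\big(p\,D_xF+qY\nabla_xG+Y\nabla\Theta(X),\;\;qG+\Theta(X)\big),
\]
where $F,G$ and their derivatives are evaluated at $(t,v,\mu[Z],X)$, and
\[
\Theta(x')=\int\big[p\cdot F'_t(v,\mu[Z],X,x')+qY\,G'_t(v,\mu[Z],X,x')\big]\d\vartheta .
\]
Assumption~\ref{A1}, estimate \eqref{KR} and the chain rule imply:
\begin{itemize}
\item[(R1)] On sets bounded for $\|\cdot\|$, the maps $f$, $g$, $\nabla\widehat\ell$ are bounded and Lipschitz for $\|\cdot\|$. The map $g$ is linear in $P$.
\item[(R2)] On sets where $\|Z\|_{s,1}+\|P\|_{s-1,1}$ is bounded, so is $\|f\|_{s,1}+\|g\|_{s-1,1}+\|\nabla\widehat\ell\|_{s-1,1}$. On such sets, $f$ is Lipschitz for $\|\cdot\|_s$ and $g$ is Lipschitz for $\|\cdot\|_{s-1}$.
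\end{itemize}

\begin{definition}
A \emph{scheme} $\sigma$ on an integer interval $[a,b)\subset[0,N)$ consists of values $v_k\in U_h$ and steps $h_k\in[0,1/(2L_0)]$, $a\le k<b$, with $\sum h_k\le1$. Given $(Z,P)$, put $Z_a=Z$ and $P_b=P$, and solve
\begin{equation}\label{ham}
Z_{k+1}=Z_k+h_kf_{kh}(v_k,Z_k),\qquad P_k=P_{k+1}+h_kg_{kh}(v_k,Z_k,P_{k+1}).
\end{equation}
We set
\[
\Phi^\sigma(Z)\doteq Z_b,\qquad\Psi^\sigma(Z,P)\doteq P_a,\qquad H^\sigma(Z,P)\doteq\langle P,\Phi^\sigma(Z)\rangle .
\]
A word on $[a,b)$ is regarded as the scheme with all $h_k=h$.
\end{definition}

\begin{lemma}\label{basic}
The following holds uniformly over all schemes and all $(Z,P)$ in a set bounded for $\|\cdot\|$.
\begin{itemize}
\item[(a)] The iterates \eqref{ham} are bounded, and $Y_k\ge e^{-2L_0}Y$. If $\|Z\|_{s,1}+\|P\|_{s-1,1}$ is bounded, so is $\|Z_k\|_{s,1}+\|P_k\|_{s-1,1}$.
\item[(b)] The maps $\Phi^\sigma(Z)-Z$ and $\Psi^\sigma(Z,P)-P$ are Lipschitz for $\|\cdot\|$ with constant $C\sum h_k$.
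\item[(c)] $\nabla_PH^\sigma=\Phi^\sigma$, $\nabla_ZH^\sigma=\Psi^\sigma$, and $\nabla(\widehat\ell\circ\Phi^\sigma)(Z)=\Psi^\sigma\big(Z,\nabla\widehat\ell(\Phi^\sigma(Z))\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $e^{-2L_0h_k}\le1+h_kG\le e^{L_0h_k}$. This bounds $Y_k$ from both sides, hence the mass, and hence $X_k$. The recursion for $P_k$ is linear, so $P_k$ is bounded too.

The measure $\mu[Z_k]$ and the function $\Theta$ do not depend on the label. Therefore each derivative of the iterates in $\xi$ solves a linear recursion with bounded coefficients, forced by quantities that have already been estimated. Induction on the order and Gronwall's lemma bound these derivatives, first for $Z_k$ and then for $P_k$. The same argument applies to difference quotients of the highest derivatives. This proves (a).

By (R1) and Gronwall's lemma, all iterates are Lipschitz in $(Z,P)$. Summing the increments in \eqref{ham} gives (b). The backward recursion is the adjoint of the linearized forward one, which gives (c).
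\end{proof}

For a word $v$ on $[0,N)$, let $Z^v_k,P^v_k$ solve \eqref{ham} with $Z^v_0=Z^\circ$ and $P^v_N=\nabla\widehat\ell(Z^v_N)$. By (R2) and Lemma~\ref{basic}(a), there is a constant $R_0$ such that all pairs $(Z^v_k,P^v_l)$ satisfy
\[
\|Z\|_{s,1}+\|P\|_{s-1,1}\le R_0 .
\]
We call any pair with this property \emph{regular}.

Fix $0<\delta_1\le\delta_2\le1$, to be specified later. We say that two pairs $(Z,P)$ and $(\bar Z,\bar P)$ are \emph{$\lambda$-close} if $\|Z-\bar Z\|\le\lambda\delta_1$ and $\|P-\bar P\|\le\lambda\delta_2$. We also abbreviate $T^\sigma\doteq(\Phi^\sigma,\Psi^\sigma)$.

\begin{lemma}[Exchange rule]\label{exchange}
Let $v,v'$ be words on $[0,N)$ that agree outside $[a,b)$. Let $w,w'$ be their restrictions to $[a,b)$, and put $\tau=(b-a)h$. Suppose that $(\bar Z,\bar P)$ is $C$-close to $(Z^v_a,P^v_b)$, that $T^{w'}(\bar Z,\bar P)$ is $C\tau$-close to $T^w(\bar Z,\bar P)$, and that
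\[
H^{w'}(\bar Z,\bar P)\le H^w(\bar Z,\bar P)+C\tau\delta_1\delta_2 .
\]
Then $\I_h[v']\le\I_h[v]+O(\tau\delta_1\delta_2)$.
\end{lemma}

\begin{proof}
Write $(Z,P)=(Z^v_a,P^v_b)$ and $D=H^{w'}-H^w$. By Lemma~\ref{basic}(b,c), both $\nabla_PD=\Phi^{w'}-\Phi^w$ and $\nabla_ZD=\Psi^{w'}-\Psi^w$ are $C\tau$-Lipschitz. The first of them does not depend on the co-state. Hence, on the whole segment from $(\bar Z,\bar P)$ to $(Z,P)$,
\[
\|\nabla_PD\|\le C\tau\delta_1,\qquad\|\nabla_ZD\|\le C\tau\delta_2 .
\]
Integrating along the segment, we get $D(Z,P)\le C\tau\delta_1\delta_2$. In other words, the vector $E=\Phi^{w'}(Z)-\Phi^w(Z)$ satisfies $\langle P,E\rangle\le C\tau\delta_1\delta_2$, and we also have $\|E\|\le C\tau\delta_1$.

Let $\sigma$ be the common restriction of $v$ and $v'$ to $[b,N)$. By (R1) and Lemma~\ref{basic}, the function $\widehat\ell\circ\Phi^\sigma$ has a Lipschitz gradient, which equals $P$ at $Z^v_b=\Phi^w(Z)$. Thus $\I_h[v']-\I_h[v]\le\langle P,E\rangle+C\|E\|^2$, and the claim follows.
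\end{proof}

\subsection{Sparse Schemes}

We now show that few steps suffice to imitate any word. We need the following result of Kulkarni, Reis and Rothvoss.

\begin{proposition}[{\cite[Theorem 1]{KRR}}]\label{krr}
For any vectors $b_1,\dots,b_k$ in the unit ball of a Euclidean space, there are random signs $\varsigma_i\in\{-1,1\}$ such that, for every $j\le k$ and every unit vector $z$,
\[
\mathbb E\exp\Big(\tfrac1{100}\Big(\sum_{i\le j}\varsigma_i\,b_i\cdot z\Big)^2\Big)\le2 .
\]
\end{proposition}

From now on, let $n\ge2$. Take a negative power of two $\eta$ such that $M\doteq\eta^{-n}$ satisfies $2L_0\le M\le N$, and set
\begin{equation}\label{par}
\rho\doteq M^{-1/2-1/n}\log^2N,\qquad\delta_1\doteq\rho\,\eta^s,\qquad\delta_2\doteq\rho\,\eta^{s-1}.
\end{equation}
We assume that $\rho$ is small, as it will be for our final choice of $M$ and $N$.

\begin{lemma}\label{select}
Let $r\in[M,N]$ be a power of two. Let $\varphi_1,\dots,\varphi_r$ map $Q$ into a Euclidean space of dimension $O(1)$, with $\|\varphi_i\|_{0,1}=O(1)$. Then there is a set $J\subset\{1,\dots,r\}$ of $M$ elements such that
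\[
\max_j\Big\|\frac1r\sum_{i\le j}\varphi_i-\frac1M\sum_{i\in J,\ i\le j}\varphi_i\Big\|_0\le C\rho .
\]
\end{lemma}

\begin{proof}
We first halve an ordered list $\varphi_1,\dots,\varphi_{2k}$ of such functions, where $2k\le N$. Put $d_i=\varphi_{2i-1}-\varphi_{2i}$ and $\beta=k^{1/2-1/n}\ge1$. Choose $l_0$ with $2^{l_0n}\le k<2^{(l_0+1)n}$. Let $E_l$ replace a function, on each dyadic cube of side $2^{-l}$, by its value at the center, and let $E_{-1}=0$. Then
\[
d_i=\sum_{l=0}^{l_0}(E_l-E_{l-1})d_i+\widetilde d_i,\qquad|\widetilde d_i|\le Ck^{-1/n}.
\]
The $l$th term is described by $O(2^{ln})$ scalar values of size $O(2^{-l})$. These form a vector of length at most $C2^{l(n/2-1)}\le C\beta$. Concatenate the vectors for all $l$, divide by $\beta$, and append the $i$th basis vector of $\R^k$. The result $b_i$ satisfies $|b_i|\le C\sqrt{\log N}$.

Fix a point $\xi$ and one component of our functions. That component of $d_i(\xi)$ equals $b_i\cdot z$, with $z$ independent of $i$. Namely, $z$ has one entry $\beta$ in each level, and its last $k$ entries are the corresponding components of $\widetilde d_1(\xi),\dots,\widetilde d_k(\xi)$. Thus $|z|\le C\beta\sqrt{\log N}$.

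Apply Proposition~\ref{krr} and Markov's inequality. A union bound over all $j$, all components, and a grid of mesh $1/k$ in $Q$ gives signs with
\[
\max_j\Big|\sum_{i\le j}\varsigma_id_i(\xi)\Big|\le C\beta\log^{3/2}N
\]
on the grid. These sums are $Ck$-Lipschitz, so the bound extends to $Q$.

Keep $\varphi_{2i-1}$ if $\varsigma_i=1$, and $\varphi_{2i}$ otherwise, and raise the weights from $1/(2k)$ to $1/k$. A weighted partial sum changes by $(2k)^{-1}\sum_{i\le j}\varsigma_id_i$, plus at most one term of size $O(1/k)$. The change is therefore at most $Ck^{-1/2-1/n}\log^2N$. It remains to repeat this step for $k=r/2,r/4,\dots,M$ and sum the geometric series.
\end{proof}

Given a nonempty interval $[a,b)$, let $\tau=(b-a)h$, and let $r$ be the least power of two with $r\ge b-a$. A scheme on $[a,b)$ is \emph{sparse} if it has at most $M$ nonzero steps, all equal to $h\max\{1,r/M\}$. These steps are at most $1/M$, and their sum is at most $\min\{1,2\tau\}$. Values at zero steps are irrelevant, so the number of sparse schemes is at most
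\begin{equation}\label{count}
(1+N|U_h|)^M\le\exp(CM\log N).
\end{equation}

\begin{lemma}\label{sparse}
For every regular pair $(Z,P)$ and every word $w$ on $[a,b)$, there is a sparse scheme $\sigma$ with
\[
\|\Phi^w(Z)-\Phi^\sigma(Z)\|_s+\|\Psi^w(Z,P)-\Psi^\sigma(Z,P)\|_{s-1}\le C_1\tau\rho .
\]
\end{lemma}

\begin{proof}
If $r\le M$, take $\sigma=w$. Otherwise, let $Z_k,P_k$ be the iterates of $w$. Let $\varphi_k$ collect the derivatives in $\xi$ of $f_{kh}(w_k,Z_k)$ of orders $0,\dots,s$, and those of $g_{kh}(w_k,Z_k,P_{k+1})$ of orders $0,\dots,s-1$. By (R2), $\|\varphi_k\|_{0,1}\le C$. Pad this list with zero functions to length $r$ and apply Lemma~\ref{select}. For $k\in[a,b)$, keep the value $w_k$, and put $h_k=rh/M$ if $k$ is selected and $h_k=0$ otherwise.

Let $Z^\sigma_k,P^\sigma_k$ be the iterates of this scheme. Then
\[
Z_j-Z^\sigma_j=\sum_{a\le k<j}(h-h_k)f_{kh}(w_k,Z_k)+\sum_{a\le k<j}h_k\big[f_{kh}(w_k,Z_k)-f_{kh}(w_k,Z^\sigma_k)\big].
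\]
The first sum has $C^s$ norm $O(\tau\rho)$. By Lemma~\ref{basic}(a), property (R2) applies to the second. Gronwall's lemma gives $\max_j\|Z_j-Z^\sigma_j\|_s\le C\tau\rho$.

The difference $P_j-P^\sigma_j$ satisfies the same identity, with $g$ in place of $f$ and with sums over $j\le k<b$. Its first sum is a difference of two partial sums, so it has $C^{s-1}$ norm $O(\tau\rho)$. We conclude by (R2), the bound on $Z_k-Z^\sigma_k$, and Gronwall's lemma applied backwards.
\end{proof}

\subsection{Nets of States and Co-states}

For an integer $j\ge0$ and $\lambda>0$, define a finite set $\mathcal E_j(\lambda)$ of maps $Q\to\R^{n+1}$ as follows. On each of the $M$ dyadic cubes of side $\eta$, its elements are polynomials of degree less than $j$. Their coefficients, taken about the center of the cube, lie in $\lambda\eta^j\mathbb Z\cap[-\lambda,\lambda]$. In particular, $\mathcal E_0(\lambda)=\{0\}$.

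For $j\le s$, this set has at most $\exp(CM\log N)$ elements, all bounded by $C\lambda$. By Taylor's formula, every $\varphi$ with $\|\varphi\|_j\le\lambda$ is uniformly within $C\lambda\eta^j$ of one of them. Define
\[
\mathcal N_{a,b}(\bar Z,\bar P)\doteq\big\{T^\sigma(\bar Z,\bar P):\ \sigma\text{ sparse on }[a,b)\big\}+\mathcal E_s(C_1\tau\rho)\times\mathcal E_{s-1}(C_1\tau\rho).
\]
For $a=b$, let $\mathcal N_{a,a}(\bar Z,\bar P)=\{(\bar Z,\bar P)\}$.

\begin{lemma}\label{net}
Let $(\bar Z,\bar P)$ be $C$-close to a regular pair. Then, for every word $w$ on $[a,b)$, the pair $T^w(\bar Z,\bar P)$ is $O(\tau)$-close to an element of $\mathcal N_{a,b}(\bar Z,\bar P)$.
\end{lemma}

\begin{proof}
Let $(Z,P)$ be the regular pair, and take $\sigma$ from Lemma~\ref{sparse}. By \eqref{par}, the difference $(T^w-T^\sigma)(Z,P)$ is $C\tau$-close to an element of $\mathcal E_s(C_1\tau\rho)\times\mathcal E_{s-1}(C_1\tau\rho)$. By Lemma~\ref{basic}(b), it is also $C\tau$-close to $(T^w-T^\sigma)(\bar Z,\bar P)$.
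\end{proof}

Let $\mathcal Z_a$ be the set of first components of $\mathcal N_{0,a}(Z^\circ,0)$. Its elements are bounded, and their weights are at least $e^{-2L_0}-C\rho>0$, so they are states. Let $\mathcal P_b$ be the set of second components of all the sets
\[
\mathcal N_{b,N}\big(\bar Z,\nabla\widehat\ell(\bar Z')\big),\qquad\bar Z\in\mathcal Z_b,\quad\bar Z'\in\mathcal Z_N .
\]
Its elements are bounded as well. By \eqref{count}, each of these sets can be listed in time $\exp(CM\log N)$.

\begin{lemma}\label{context}
For every word $v$ on $[0,N)$ and all $a<b$, the pair $(Z^v_a,P^v_b)$ is $C_2$-close to an element of $\mathcal Z_a\times\mathcal P_b$.
\end{lemma}

\begin{proof}
The pair $(Z^\circ,0)$ is regular. By Lemma~\ref{net}, every $Z^v_k$ is therefore within $C\delta_1$ of $\mathcal Z_k$. Let $\bar Z$ and $\bar Z'$ be such approximations of $Z^v_b$ and $Z^v_N$. By (R1), the pair $(\bar Z,\nabla\widehat\ell(\bar Z'))$ is $C$-close to the regular pair $(Z^v_b,P^v_N)$. Let $w$ be the restriction of $v$ to $[b,N)$. By Lemma~\ref{basic}(b), $P^v_b=\Psi^w(Z^v_b,P^v_N)$ is within $C\delta_2$ of $\Psi^w(\bar Z,\nabla\widehat\ell(\bar Z'))$. By Lemma~\ref{net}, the latter is within $C\delta_2$ of $\mathcal P_b$.
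\end{proof}

\subsection{The Global Method}

\begin{theorem}\label{upper}
Let $n\ge2$. Under Assumptions~\ref{A1} and~\ref{A2}, there is an algorithm that, given $\e\in(0,1/2)$, computes an $\e$-solution of $(P)$ in time
\[
\exp\big(C\e^{-\gamma}\log^6(1/\e)\big),\qquad\gamma=\frac n{n+2s+1}.
\]
\end{theorem}

\begin{proof}
\emph{The algorithm.} Let $C_3\ge2$ be a constant such that Lemma~\ref{net} gives $C_3\tau$-closeness for all pairs that are $C_2$-close to a regular one. We build a list $\mathcal W_{a,b}$ of words for each dyadic interval $[a,b)\subset[0,N)$, starting from the shortest. For intervals of length one, the list is $U_h$. For a longer interval, the \emph{candidates} are all concatenations of a listed word on its left half with a listed word on its right half.

For every $(\bar Z,\bar P)\in\mathcal Z_a\times\mathcal P_b$ and every element of $\mathcal N_{a,b}(\bar Z,\bar P)$, do the following:
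\begin{enumerate}
\item Find the candidates $w$ for which $T^w(\bar Z,\bar P)$ is $2C_3\tau$-close to this element.
\item If there are any, put one with the least value of $H^w(\bar Z,\bar P)$ into $\mathcal W_{a,b}$.
\end{enumerate}
At the end, return a word in $\mathcal W_{0,N}$ with the least value of $\I_h$.

All quantities are computed with error at most $h\delta_1\delta_2$. The recursions \eqref{ham} are stable under perturbations by Gronwall's lemma, so polynomially many digits in $N$ are more than enough.

\emph{Running time.} The length of a list is bounded by the number of triples made of $\bar Z$, $\bar P$ and a net element. This number is at most $\exp(CM\log N)$, whatever the level of the interval. The number of candidates is at most its square. There are fewer than $2N$ intervals, and one evaluation takes time polynomial in $N$. The total time is thus $\exp(CM\log N)$.

\emph{Accuracy.} Let $v$ be any word on $[0,N)$ whose restriction $w$ to a dyadic interval $[a,b)$ is a candidate. Take $(\bar Z,\bar P)$ from Lemma~\ref{context}. By Lemma~\ref{net}, $w$ passes the test in step~1 for some net element, even after rounding errors. Let $w'$ be the word retained for that element. Then $w$ and $w'$ satisfy the hypotheses of Lemma~\ref{exchange}. Replacing $w$ by $w'\in\mathcal W_{a,b}$ therefore increases $\I_h$ by at most $C\tau\delta_1\delta_2$.

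Start from a minimizer of $\I_h$ and make these replacements one at a time. Treat first all intervals of length two, then all of length four, and so on. At each stage, the block to be replaced is a candidate, and we apply the previous paragraph to the current word. The numbers $\tau$ on each level sum to one. We end with a word in $\mathcal W_{0,N}$ whose cost exceeds $\min\I_h$ by at most
\[
C\delta_1\delta_2\log N=CM^{-1-(2s+1)/n}\log^5N=CM^{-1/\gamma}\log^5N .
\]
By Lemma~\ref{euler}, the returned control satisfies
\[
\I[v]\le\inf\I+CN^{-\theta/2}+CM^{-1/\gamma}\log^5N .
\]

\emph{Parameters.} We may assume that $\e$ is small. Take $N$ of order $\e^{-2/\theta}$, and then $M$ of order $(\e^{-1}\log^5N)^\gamma$, so that both error terms are at most $\e/2$. For small $\e$ we have $2L_0\le M\le N$, and $\rho$ is small, as was assumed. Finally, $M\log N\le C\e^{-\gamma}\log^6(1/\e)$.
\end{proof}

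\begin{remark}\label{dimone}
For $n=1$, the proof of Lemma~\ref{select} works with $\beta=1$ and gives $\rho=M^{-1}\log^2N$. The remaining arguments are unchanged. They yield Theorem~\ref{upper} with the exponent $1/(2s+1)$ in place of $\gamma=1/(2s+2)$.
\end{remark}

\section{Reduction from the Independent Set Problem}

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $k$ clauses cannot be decided in time $2^{o(k)}$ \cite{IPZ}. Let $\alpha$ denote the independence number of a graph. The next statement combines the quasi-linear PCP theorem \cite{BS,Din} with the linear-size reductions of \cite{PY}.

\begin{proposition}\label{pcp}
There are absolute constants $\Delta$ and $c_0>0$ and a polynomial-time map with the following property. It sends a 3-SAT formula with $k$ clauses to an integer $\alpha_0\ge1$ and a graph with at most $k(\log k)^{O(1)}$ vertices and degrees at most $\Delta$. If the formula is satisfiable, then $\alpha\ge\alpha_0$. Otherwise, $\alpha\le(1-c_0)\alpha_0$.
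\end{proposition}

In this section, $M$ is the number of vertices of such a graph, and $A$ is its adjacency matrix. Let $B$ be either $A$ or $\mathrm{Id}+A$. Put $\nu=\lceil M^{1/n}\rceil$, and choose distinct vectors $k_1,\dots,k_M\in\{\nu+1,\dots,2\nu\}^n$, with first components $k_{j,1}$. For $0<\kappa\le\nu^{-2}$, define
\[
F^j(x)=\kappa\cos(2\pi k_j\cdot x)\,e_1,\qquad G^j(x)=\kappa\sum_iB_{ij}\frac{\nu}{k_{i,1}}\sin(2\pi k_i\cdot x).
\]
Their derivatives of order $l$ are $O(\kappa\nu^l)$. By orthogonality,
\begin{equation}\label{orth}
\int_QG^j\d x=0,\qquad\int_Q\nabla G^j\cdot F^i\d x=\pi\nu\kappa^2B_{ij}.
\end{equation}

\begin{lemma}\label{mass}
Let $\vartheta$ be the Lebesgue measure on $Q$. Let $\lambda(\cdot)$ be a Lipschitz curve in $\R^M$ with $\lambda(0)=0$, $\dot\lambda_j\ge0$ and $\sum_j\dot\lambda_j\le2$, and write $\lambda=\lambda(1)$. Then the solution of \eqref{law} with $F_t=\sum_j\dot\lambda_j(t)F^j$ and $G_t=\sum_j\dot\lambda_j(t)G^j$ satisfies
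\[
\mu_1(\R^n)=1+\frac\pi2\nu\kappa^2\,\lambda\cdot B\lambda+O(\kappa^2|\lambda|^2).
\]
\end{lemma}

\begin{proof}
All function norms in this proof are those of $L^2(Q)$. For $z\in\R^M$, orthogonality and the degree bound give
\[
\Big\|\sum_jz_jF^j\Big\|+\Big\|\sum_jz_jG^j\Big\|+\nu^{-1}\Big\|\sum_jz_j\nabla G^j\Big\|\le C\kappa|z| .
\]
By monotonicity, $|\lambda(t)|$ and $|\lambda-\lambda(t)|$ are at most $|\lambda|$.

Write the characteristics as $X_t=\mathrm{id}+w_t+r_t$, where $w_t=\sum_j\lambda_j(t)F^j$. Then $r_0=0$ and $|\dot r_t|\le C\kappa\nu|w_t+r_t|$. Gronwall's lemma yields
\[
\|X_t-\mathrm{id}\|\le C\kappa|\lambda|,\qquad\|\dot r_t\|\le C\kappa^2\nu|\lambda| .
\]
The function $\Gamma=\int_0^1G_t(X_t)\d t$ is bounded by $C\kappa$, and
\[
\|\Gamma\|\le\Big\|\sum_j\lambda_jG^j\Big\|+C\kappa^2\nu|\lambda|\le C\kappa|\lambda| .
\]
Hence $\mu_1(\R^n)=\int_Qe^\Gamma=1+\int_Q\Gamma+O(\kappa^2|\lambda|^2)$. By Taylor's formula and \eqref{orth},
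\[
\int_Q\Gamma=\int_0^1\!\!\int_Q\nabla G_t\cdot w_t+\int_0^1\!\!\int_Q\nabla G_t\cdot r_t+O(\kappa^3\nu^2|\lambda|^2).
\]
The first term equals $\pi\nu\kappa^2\int_0^1\lambda(t)\cdot B\dot\lambda(t)\d t=\frac\pi2\nu\kappa^2\lambda\cdot B\lambda$. Integration by parts in time turns the second into
\[
\int_0^1\!\!\int_Q\sum_j\big(\lambda_j-\lambda_j(t)\big)\nabla G^j\cdot\dot r_t=O(\kappa^3\nu^2|\lambda|^2).
\]
Since $\kappa\nu^2\le1$, the lemma follows.
\end{proof}

\begin{theorem}\label{lower}
Assume ETH. Let $n\ge1$, $\theta n\le m(s+1)$ and $0<\gamma'<\gamma$. Then no algorithm computes $\e$-solutions of all problems satisfying Assumptions~\ref{A1} and~\ref{A2} in time $\exp(O(\e^{-\gamma'}))$. This remains true for problems in which $\vartheta$ is the Lebesgue measure on $Q$, $\ell(\mu)=\mu(\R^n)$, and $F,G$ are independent of $\mu$, under either of the following further restrictions:
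\begin{itemize}
\item[(a)] $F$ and $G$ are independent of $t$;
\item[(b)] $F$ and $G$ depend linearly on a single scalar input, provided that $\theta n\le s+1$.
\end{itemize}
\end{theorem}

\begin{proof}
Take a graph from Proposition~\ref{pcp}. We may assume that $M$ is large. For small rational constants $c,c_1>0$, put
\[
\kappa=c\nu^{-s-1},\qquad\e=c_1\nu\kappa^2/M .
\]
Then $\e$ is of order $M^{-1/\gamma}$, and the derivatives of $F^j,G^j$ up to order $s+1$ are $O(c)$.

(a) Let $B=\mathrm{Id}+A$. Take a uniform grid in $U$ with at least $M$ nodes and mesh of order $M^{-1/m}$. Assign a basis vector of $\R^M$ to each node, using every basis vector. Multilinear interpolation gives a map $\chi$ from $U$ to the standard simplex, which is $CM^{1/m}$-Lipschitz for the $\ell^1$ norm. Set
\[
F(u,x)=\sum_j\chi_j(u)F^j(x),\qquad G(u,x)=\sum_j\chi_j(u)G^j(x).
\]
The $\theta$-H\"older constants in $u$ are $O(\kappa M^{\theta/m})=O(c)$. Thus Assumption~\ref{A1} holds for small $c$.

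As $u$ varies, $\lambda=\int_0^1\chi(u_t)\d t$ fills the simplex, where $|\lambda|^2\le\lambda\cdot B\lambda$. By Lemma~\ref{mass},
\[
\I[u]=1+\frac\pi2\nu\kappa^2\big(1+O(1/\nu)\big)\,\lambda\cdot B\lambda .
\]
The Motzkin--Straus theorem \cite{MS} states that the minimum of $\lambda\cdot B\lambda$ over the simplex is $1/\alpha$. Since $\alpha\le M$, every $\e$-solution satisfies
\[
\frac1\alpha\le\lambda\cdot B\lambda\le\frac{1+O(c_1+1/\nu)}{\alpha}.
\]

(b) Let $B=A$, and let $u\in[0,1]$ denote the first input. Let $\zeta$ be the tent function of height $2$ supported on $[0,1]$, and put $\zeta_j(t)=\zeta(Mt-j+1)$. Set
\[
F_t(u,x)=u\sum_j\zeta_j(t)F^j(x),\qquad G_t(u,x)=u\sum_j\zeta_j(t)\Big(G^j(x)-\frac{\pi\nu\kappa^2}M\Big).
\]
The $\theta$-H\"older constants are $O(\kappa M^\theta)=O(c)$, so Assumption~\ref{A1} holds for small $c$. The vector $z$ with entries $z_j=M\int_0^1u_t\zeta_j(t)\d t$ fills $[0,1]^M$. The constant part of $G$ multiplies the final mass by $\exp(-\pi\nu\kappa^2M^{-2}\sum_jz_j)$. Lemma~\ref{mass}, with $\lambda=z/M$, therefore gives
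\[
\I[u]=1+\frac{\pi\nu\kappa^2}{M^2}\big(W(z)+O(M/\nu)\big),\qquad W(z)\doteq\frac12z\cdot Az-\sum_jz_j .
\]
The function $W$ is multilinear, so it attains its minimum at the indicator of a vertex set. Removing an endpoint of an edge inside this set does not increase $W$. Hence $\min W=-\alpha$. Since $\alpha\ge M/(\Delta+1)$, every $\e$-solution satisfies $-W(z)=\alpha\,(1+O(c_1+1/\nu))$.

In both cases, for small $c_1$, an $\e$-solution determines $\alpha$ accurately enough to decide satisfiability. The oracle answers, and the vector $\lambda$ or $z$ of the returned control, can be computed with polynomial overhead. An algorithm with running time $\exp(O(\e^{-\gamma'}))$ would thus decide 3-SAT in time $k^{O(1)}+\exp(O(M^{\gamma'/\gamma}))=2^{o(k)}$. This contradicts ETH.
\end{proof}

\begin{remark}
Dividing $\kappa$ by $M$ in (b) makes the data admissible for every $\theta$, while $1/\e$ remains polynomial in $M$. Hence, for all $n,m,s,\theta$, no algorithm for $(P)$ runs in time polynomial in $1/\e$ unless $\mathrm P=\mathrm{NP}$.
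\end{remark}

\begin{remark}
For $n\ge2$, the lower bound in (a) also holds for conservative equations. Use the velocities $F^j+G^je_2$ and no source. As the cost, take the mean of the second coordinate, cut off away from $Q$ and suitably scaled. Up to an additive constant and the scaling, this cost is the integral $\int_Q\Gamma$ in the proof of Lemma~\ref{mass}. Its expansion is unchanged, because $\int_QG^i\,\partial_2G^j\d x=0$.
\end{remark}

\section{Conclusion}

The adjoint system of a nonlocal balance law, introduced to express a necessary condition, also yields a global method. For $n\ge2$ and $\theta n\le m(s+1)$, and assuming ETH, the time complexity of $(P)$ is
\[
\exp\big(\e^{-n/(n+2s+1)+o(1)}\big),
\]
in the sense that this exponent is attained and no smaller one is. The lower bound uses only linear equations, so nonlocal interaction does not affect the exponent.

The method is a theoretical one, and its constants depend on $n$ and $m$. Two cases remain open. For $n=1$, our bounds place the exponent between $1/(2s+2)$ and $1/(2s+1)$. For $\theta n>m(s+1)$, Theorem~\ref{upper} still applies, but we have not shown that it is optimal.

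\end{document}
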